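# Approximability of the $\varepsilon$-bandwidth of the matrix exponential in the 1-, 2- and $\infty$-norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\varepsilon$-bandwidth of a matrix is the smallest bandwidth that can be reached by a relative perturbation of size $\varepsilon$ followed by a reordering. Wu, Zhang, Zhu and Hu introduced it to explain why filtering works for large sparse matrix exponentials. In this paper, we study how closely an algorithm can approach it in the 1-, 2- and $\infty$-norms. A randomized filter is proposed that, for every rational $n\times n$ matrix and every $k\le\log_2(2n)$, takes $n^{O(k)}$ steps (times a polynomial in the input length) and exceeds both the tolerance and the $\varepsilon$-bandwidth by factors of at most $n^{1/k}(\log n)^{O(1)}$. Both factors are therefore polylogarithmic in quasi-polynomial time, whereas thresholding can lose about $\sqrt n$. Conversely, unless NP has randomized quasi-polynomial algorithms, some power of $\log n$ must be lost in the tolerance. This holds for exponentials of sparse symmetric nonnegative matrices, even if the bandwidth may be exceeded by a factor $n^{0.99}$. The same arguments improve the $O(\sqrt n)$ approximation ratio for min–max correlation clustering to a polylogarithmic one in quasi-polynomial time, and show that every constant ratio is NP-hard. The results are worst-case complexity bounds and do not cover the Frobenius norm.

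# 1. Introduction

The exponential of $\boldsymbol H\in\mathbb C^{n\times n}$,

$$e^{\boldsymbol H}=\boldsymbol I+\boldsymbol H+\tfrac1{2!}\boldsymbol H^2+\cdots, \tag{1.1}$$

is usually dense even when $\boldsymbol H$ is sparse, which limits the classical methods [2] to moderate dimensions. However, many of its elements are often negligible [3]. In Ref. [1], Wu, Zhang, Zhu and Hu measured this effect by the $\varepsilon$-bandwidth $\beta(\varepsilon,\boldsymbol A)$, which is the least bandwidth over all reorderings of all matrices within distance $\varepsilon\|\boldsymbol A\|$ of $\boldsymbol A$. They bounded it for the matrices of the squaring phase, and proposed a filter that discards the elements below a threshold. Their aim was a filtered matrix as sparse as the tolerance permits. Their analysis controls the error, but it does not compare the bandwidth of the result with $\beta(\varepsilon,\boldsymbol A)$.

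The difficulty is that the perturbation and the ordering must be chosen together. In Ref. [4], approximation by banded matrices up to a permutation was considered for inverses. In Refs. [5, 6], sparse approximations were constructed with a prescribed pattern or with few nonzero elements, so no ordering is sought. For $\varepsilon=0$, only the ordering is sought. This is the graph bandwidth problem, which has a polylogarithmic approximation [7] and, unless P = NP, no constant-factor approximation [8]. In Ref. [9], computing the exact Frobenius distance to certain permuted patterns was shown to be NP-hard. We know of no result that answers the following questions:

1) Can a filter come close to the $\varepsilon$-bandwidth of every matrix?

2) How much of the tolerance must be given up to do so?

Both questions are answered here for the 1-, 2- and $\infty$-norms, up to the exponents of the logarithms, when quasi-polynomial time is allowed. Theorem 4.8 gives a filter that loses only powers of $\log n$. In polynomial time, it loses an arbitrarily small power of $n$. Theorem 3.3 shows that, for any fixed $0<\varepsilon<1/11$ and $0<\theta<1/2$, it is NP-hard to distinguish

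$$\beta(\varepsilon,e^{\boldsymbol H})\le n^{\theta}\qquad\text{from}\qquad \beta(1/11,e^{\boldsymbol H})\ge n^{1-\theta}. \tag{1.2}$$

Under quasi-polynomial reductions, $\varepsilon$ may be a negative power of $\log n$.

The problem is closely related to the min–max cut and clustering problems of Charikar, Gupta and Schwartz [10]. On general weighted graphs, the best bounds known to us for those problems are an $O(\sqrt n)$ approximation [10] and NP-hardness of any ratio below 2 [11]. Both bounds are improved below.

Section 2 recalls the $\varepsilon$-bandwidth and examines thresholding. Section 3 proves the hardness result. The new filter is constructed and analyzed in Section 4, and Section 5 applies the method to min–max cuts. Section 6 concludes.

Throughout, $\|\cdot\|$ is the induced 1-, 2- or $\infty$-norm, fixed in advance. The elements of $\boldsymbol A$ are $A_{xy}$ with $x,y\in V=\{1,\dots,n\}$. The elementwise product is denoted by $\circ$, and $\boldsymbol J$ is the matrix of ones. Inputs are rational, and a factor polynomial in their bit length is omitted from running times. Quasi-polynomial means $\exp((\log n)^{O(1)})$.

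# 2. Existing filters

Let $l_1(\boldsymbol A),l_2(\boldsymbol A)\ge0$ be the upper and lower bandwidths, with the main diagonal always counted in the band, and let $l=l_1+l_2$. The real bandwidth and the $\varepsilon$-bandwidth of Ref. [1] are

$$\lambda(\boldsymbol A)=\min_{\boldsymbol P}l(\boldsymbol P\boldsymbol A\boldsymbol P^{\mathrm T}),\qquad \beta(\varepsilon,\boldsymbol A)=\min\{\lambda(\boldsymbol S):\|\boldsymbol A-\boldsymbol S\|\le\varepsilon\|\boldsymbol A\|\}, \tag{2.1}$$

where $\boldsymbol P$ runs over the permutation matrices.

**Definition 2.1** *A filter has tolerance factor $\Lambda_1$ and bandwidth factor $\Lambda_2$ if, given $\boldsymbol A\ne\boldsymbol 0$ and $\varepsilon>0$, it returns $\boldsymbol X$ and $\boldsymbol P$ such that*

$$\|\boldsymbol A-\boldsymbol X\|\le\Lambda_1\varepsilon\|\boldsymbol A\|,\qquad l(\boldsymbol P\boldsymbol X\boldsymbol P^{\mathrm T})\le\Lambda_2\max\{1,\beta(\varepsilon,\boldsymbol A)\}. \tag{2.2}$$

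Thresholding performs well when $b=\beta(\varepsilon,\boldsymbol A)$ is small. Let $\boldsymbol S$ attain the minimum in Eq. (2.1), and retain the elements of modulus greater than $\tau=\varepsilon\|\boldsymbol A\|$. These all lie in the band of $\boldsymbol S$. The discarded matrix differs from $\boldsymbol A-\boldsymbol S$ only within that band, by elements of modulus at most $2\tau$. Hence its norm is at most $(2b+3)\tau$.

A loss proportional to $b$ does occur. Let $n=b^2$, and let $\boldsymbol S$ consist of $b$ diagonal blocks of order $b$ with all elements equal to $1/b$. Let $\boldsymbol Q$ be the adjacency matrix of a balanced binary tree on $V$, and set $\boldsymbol A=\boldsymbol S+(2/b)\boldsymbol Q$. Then $1\le\|\boldsymbol A\|\le1+6/b$ and $\beta(6/b,\boldsymbol A)\le2b$.

A threshold below $2/b$ retains the tree, whose real bandwidth is at least $(n-1)/(2\log_2n)$. Any other threshold discards a nonnegative symmetric matrix with row sums at least $1-3/b$. Thus, even with an optimal reordering, thresholding has $\Lambda_1=\Omega(\sqrt n)$ or $\Lambda_2=\Omega(\sqrt n/\log n)$. In this example, the elements that should be discarded are the largest ones.

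# 3. Hardness of the $\varepsilon$-bandwidth

We first construct a graph in which a hard problem decides whether two vertices can be separated by a small perturbation. Many copies of this graph are then joined in a tree.

## 3.1 A graph of paths and stars

A label cover instance is a bipartite graph without isolated vertices, with label sets $\Sigma$ on the left and $\Sigma'$ on the right, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [12] and parallel repetition [13].

**Lemma 3.1** *There is $c_0>0$ such that, for every $t\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(t)}$ into a label cover instance with $|\Sigma|,|\Sigma'|\le7^t$ and the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-c_0t}$ of them.*

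The next lemma combines the long code of Ref. [14] with Nisan's bound on certificates in terms of block sensitivity [15], whose short proof is included.

**Lemma 3.2** *Let $h^4<2^{c_0t}$. From the formula one can construct, in time polynomial in $N^t(2h+2)^{7^t}$, a graph that is the union of a family of vertex-disjoint paths and a family of vertex-disjoint stars with $h$ leaves. Two ends of paths are marked as terminals. Call a two-coloring a cut if it is constant on each path and gives the terminals different colors. Then:*

(a) *if the formula is satisfiable, some cut separates at most one edge of each star;*

(b) *otherwise, every cut separates all $h$ edges of some star.*

***Proof.*** Introduce a symbol $(u,S)$ for each left vertex $u$ and $S\subset\Sigma$, and a symbol $(v,S')$ for each right vertex $v$ and $S'\subset\Sigma'$. Identify $(v,S')$ with $(u,\pi_{uv}^{-1}S')$ for every edge $uv$. Also identify all the symbols $(u,\emptyset)$ with each other, and all the symbols $(u,\Sigma)$ with each other.

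For every $(u,S)$ and all disjoint nonempty $D_1,\dots,D_h\subset\Sigma$, create a star on new vertices. Its center carries the symbol $(u,S)$, and its leaves carry the symbols $(u,S\triangle D_i)$. Join the vertices of each class of symbols by a path with two additional end vertices. The terminals are the first end of the path of $(u,\emptyset)$ and the last end of the path of $(u,\Sigma)$.

(a) Take a labeling that satisfies all edges, and give a symbol color 1 if its set contains the label of its vertex. This respects the identifications. The label of $u$ lies in at most one $D_i$, so at most one edge of each star is separated.

(b) Suppose that some cut separates no star completely. It defines Boolean functions $f_u$ and $f_v$ on sets of labels, and we may assume $f_u(\emptyset)=0$ and $f_u(\Sigma)=1$. Call $D$ sensitive at $S$ if $f_u(S\triangle D)\ne f_u(S)$. By assumption, no $S$ has $h$ disjoint sensitive sets.

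A minimal sensitive set $D$ has fewer than $h$ elements, because each of its singletons is sensitive at $S\triangle D$. The union of a maximal disjoint family of minimal sensitive sets therefore has fewer than $h^2$ elements, and it meets every sensitive set. Denote this union by $P_u$ for $S=\emptyset$ and by $Q_u$ for $S=\Sigma$. Then

$$f_u(S)=1\ \Rightarrow\ S\cap P_u\ne\emptyset,\qquad S\supset Q_u\ \Rightarrow\ f_u(S)=1 .$$

For each right vertex $v$, fix a neighbor $u'$ and let $S'_v=\pi_{u'v}(Q_{u'})$. The second implication gives $f_v(S'_v)=1$. The first then gives $\pi_{uv}(P_u)\cap S'_v\ne\emptyset$ for every neighbor $u$ of $v$. Random labels from the sets $P_u$ and $S'_v$ thus satisfy each edge with probability at least $h^{-4}$, contradicting Lemma 3.1. ■

## 3.2 Hardness for the matrix exponential

**Theorem 3.3** *Fix $0<\theta<1/2$, and consider real symmetric nonnegative matrices $\boldsymbol H$ with $\|\boldsymbol H\|\le1$.*

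(a) *For every fixed $0<\varepsilon<1/11$, it is NP-hard to distinguish the two cases of Eq. (1.2), even if $\boldsymbol H$ has a bounded number of nonzero elements per row.*

(b) *There is an absolute constant $c>0$ such that, for $\varepsilon=(\log n)^{-c}$, no randomized quasi-polynomial algorithm distinguishes them unless every problem in NP has such an algorithm. This holds even if $\boldsymbol H$ has $(\log n)^{O(1)}$ nonzero elements per row.*

***Proof.*** Let $q=2^{\lfloor c_0t/9\rfloor}$. Take $h=q^2$ for the 2-norm and $h=q$ for the other norms. Let $g$ be the number of vertices of the graph in Lemma 3.2.

Take a balanced binary tree with $m=(g+N)^{\lceil3/\theta\rceil}$ nodes. Replace each tree edge by a copy of the graph, joining its terminals to the two tree nodes. Give the star edges weight $1/(4q)$ and all other edges weight $1/4$. Let $\boldsymbol H$ be the weighted adjacency matrix, of order $n=m+(m-1)g$. The stars contribute at most $1/4$ to its norm. The other edges form a graph of degree at most 3 and contribute at most $3/4$. Thus $\|\boldsymbol H\|\le1$ and $1\le\|e^{\boldsymbol H}\|\le e$.

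Suppose that the formula is satisfiable. In every copy, delete the edges separated by the cut of Lemma 3.2(a), and call the resulting matrix $\boldsymbol H_0$. The deleted edges form a matching, so

$$\|e^{\boldsymbol H}-e^{\boldsymbol H_0}\|\le e\|\boldsymbol H-\boldsymbol H_0\|\le\frac e{4q}\le\frac1q\|e^{\boldsymbol H}\| .$$

Each component of $\boldsymbol H_0$ has at most $3g+1$ vertices. Hence $\beta(1/q,e^{\boldsymbol H})\le6g$.

Suppose that the formula is unsatisfiable, and let $\|e^{\boldsymbol H}-\boldsymbol X\|\le\|e^{\boldsymbol H}\|/11<1/4$. Join $x$ and $y$ if $X_{xy}\neq0$ or $X_{yx}\ne0$. Since $e^{\boldsymbol H}\ge\boldsymbol H$ elementwise, this graph contains all edges of weight $1/4$.

It also connects the two terminals within each copy. Otherwise, the component of one terminal would define a cut. By Lemma 3.2(b), $\boldsymbol X$ would then vanish on all edges of some star, and the row or column of its center would give $\|e^{\boldsymbol H}-\boldsymbol X\|\ge1/4$. Any two tree nodes are therefore within distance $2(g+1)\log_2m$. In any ordering, two of them are at least $m-1$ places apart, so

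$$\beta(1/11,e^{\boldsymbol H})\ge\frac{m-1}{2(g+1)\log_2m}.$$

Since $g\le n^{\theta/3}$, these bounds give Eq. (1.2) with $\varepsilon=1/q$ for large $N$. Each row of $\boldsymbol H$ has at most $h+3$ nonzero elements.

For (a), choose a constant $t$ with $1/q\le\varepsilon$. For (b), choose $t=\lfloor\log_7\log N\rfloor$. Then $n=N^{O(\log\log N)}$ and $q=(\log N)^{\Theta(1)}$. As $\log n\le\log^2N$ for large $N$, we have $q\ge(\log n)^c$ for an absolute $c>0$. ■

A filter with $\Lambda_1\varepsilon\le1/11$ and $\Lambda_2<n^{1-2\theta}$ distinguishes the two cases. Theorem 3.3 therefore bounds the tolerance factor from below, even when the bandwidth factor is nearly $n$.

# 4. Proposed method

The unknown ordering is replaced by a consistent family of distributions on the positions of a few indices, as in the Sherali–Adams relaxation [16]. A natural rule is to discard $A_{xy}$ when $x$ and $y$ are likely to be far apart. This is not enough, because small probabilities of a long jump add up along a path of retained elements.

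We therefore condition on such a jump and apply the rule again, inside a thin set of indices that the path has to cross. These sets are called *walls*. They are chosen so that each index lies in only $O(\log n)$ of them, which controls the error.

Repeated conditioning was used for directed Steiner trees in Ref. [17], with a similar trade-off between time and quality. The walls are found by region growing [18], and multiplicative weights were used for min–max partitioning in Ref. [19].

## 4.1 Local distributions

Let $n\ge2$, $L=\lceil\log_2(2n)\rceil$ and $1\le k\le L$. Set

$$B=\lceil n^{1/k}\rceil,\quad T=2L,\quad \zeta=\frac1{1000L^3},\quad \kappa=\frac\zeta T,\quad \eta=\frac\kappa B,\quad \delta=\frac{\eta\kappa}2 . \tag{4.1}$$

Note that $1/\delta=O(BL^8)$ and $(k+1)\kappa\le\zeta$. For an integer $s\ge1$, to be specified later, define the integers $R_i=2sB^i/\kappa$.

**Definition 4.1** *Let $Z$ be a set of $n$ integers. A local distribution assigns to each $S\subset V$ with $|S|\le2k+3$ a probability distribution on the maps $\sigma:S\to Z$, consistently under restriction. An event is a condition on the values of $\sigma$ at no more than $2k$ indices. An atom is an event that fixes these values.*

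For an event $E$ of positive probability, the conditional probability $\mathbb P_E$ and expectation $\mathbb E_E$ are well defined for quantities involving three further indices. Define

$$d_E^R(x,y)=\mathbb E_E\min\Big(\frac{|\sigma_x-\sigma_y|}R,1\Big),\qquad t_E^R(x,y)=\mathbb P_E(|\sigma_x-\sigma_y|\ge R),$$

$$\Gamma_E=\{(x,y):\mathbb P_E(|\sigma_x-\sigma_y|>s)\le\delta\}. \tag{4.2}$$

**Lemma 4.2** (a) *$d_E^R$ satisfies the triangle inequality, and $t_E^R\le d_E^R$.*

(b) *$d_E^{qR}\le d_E^R/q+t_E^R$ for $q\ge1$.*

(c) *If $E'\subset E$ is an event with $\mathbb P(E')\ge\eta\mathbb P(E)$, and $R\ge R_0$, then $d_{E'}^R(x,y)\le\kappa$ for all $(x,y)\in\Gamma_E$.*

***Proof.*** The inequalities in (a) and (b) involve at most three indices and hold before expectations are taken. For (c), we have $d_{E'}^R(x,y)\le s/R_0+\mathbb P_{E'}(|\sigma_x-\sigma_y|>s)\le\kappa/2+\delta/\eta=\kappa$. ■

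## 4.2 Selection of the retained positions

The following recursion uses global weights $\omega(x)$, initially all equal to 1. The weight $\omega(C)$ of a set is the sum of the weights of its indices. The initial call is $\mathrm{Split}(V,E_0,k)$, where $E_0$ is the sure event.

---

**Algorithm 4.1** $\mathrm{Split}(C,E,j)$ returns an undirected graph on $C\subset V$, as a symmetric subset of $C\times C$.

---

1: **If** $t_E^{R_i}(z,z')<\eta$ for all $0\le i<j$ and $z,z'\in C$, **return** $\Gamma_E\cap(C\times C)$.

2: Let $i_*<j$ be the largest index for which some $z,z'\in C$ violate this inequality. Set $E'=E\cap\{|\sigma_z-\sigma_{z'}|\ge R_{i_*}\}$ and $d=d_{E'}^{R_{i_*}}$. Exchange $z$ and $z'$ if necessary, so that at most half of the indices $x\in C$ satisfy $d(z,x)<1/2$.

3: Let $\Omega_m=\omega(\{x\in C:d(z,x)<7m\zeta\})$. Choose $1\le m\le64L^3$ with $\Omega_{m+1}\le(1+\frac1{64L^2})\Omega_m$. Set $\psi(x)=d(z,x)-(7m+3)\zeta$ and

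$$C_0=\{x\in C:\psi(x)\le3\zeta\},\qquad C_1=\{x\in C:\psi(x)\ge-3\zeta\},\qquad W=C_0\cap C_1 .$$

4: Double $\omega$ on the wall $W$. Then compute, in this order,

$$G_W=\mathrm{Split}(W,E',i_*),\qquad G_0=\mathrm{Split}(C_0,E,j),\qquad G_1=\mathrm{Split}(C_1,E,j).$$

5: **Return** the pairs $(x,y)\in\Gamma_E\cap(C\times C)$ that satisfy all three conditions:

- if $\psi(x),\psi(y)\le\zeta$, then $(x,y)\in G_0$;
- if $\psi(x),\psi(y)\ge-\zeta$, then $(x,y)\in G_1$;
- if $|\psi(x)|,|\psi(y)|\le\zeta$, then $(x,y)\in G_W$.

---

The exchange in step 2 is possible because $d(z,z')=1$, so the open balls of radius $1/2$ about $z$ and $z'$ are disjoint. In every call, $E$ involves at most $2(k-j)$ indices and has probability at least $\eta^{k-j}$. By Lemma 4.2,

$$|\psi(x)-\psi(y)|\le d(x,y)\le\kappa\qquad\text{for }(x,y)\in\Gamma_E. \tag{4.3}$$

**Lemma 4.3** *The choice in step 3 is always possible, each index lies in at most $L$ walls, and there are $O(nL)$ calls.*

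***Proof.*** Let $\xi=1/(2L^2)$. For a call on a nonempty set $C$, let $\chi=\xi\log_2|C|$, so that $\chi^2\le\xi/2$. We prove the following by induction on $|C|$: if the call starts with $(1+\chi)\omega(C)\le2n$, then it is well defined and multiplies $\omega(C)$ by at most $1+\chi$. This is clear if it ends in step 1.

Otherwise, a suitable $m$ exists. Indeed, $\Omega_1\ge\omega(z)\ge1$, so failure for every $m$ would give $\omega(C)>(1+\frac1{64L^2})^{64L^3}\ge2n$. Since $(7m+6)\zeta<1/2$, we have $|W|\le|C_0|\le|C|/2$. Also $z\notin C_1$, so all three sets are smaller than $C$.

Let $\omega_0$, $\omega_1$ and $\omega_*$ be the weights of $C_0\setminus W$, $C_1\setminus W$ and $W$ before step 4. The choice of $m$ gives $\omega_*\le\xi\omega_0/32$. After the doubling and the first call, $W$ has weight at most $4\omega_*$. The second call adds at most $\Delta=(\chi-\xi)(\omega_0+4\omega_*)$ to the total. The third call starts with $\omega(C_1)\le\omega_1+4\omega_*+\Delta$. Since $(1+\chi)(\chi-\xi)\le\chi-\xi/2$, the final weight of $C$ is at most

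$$\omega_0+(1+\chi)(\omega_1+4\omega_*+\Delta)\le(1+\chi)(\omega_0+\omega_1)-\tfrac12\xi\omega_0+12\omega_*\le(1+\chi)(\omega_0+\omega_1). \tag{4.4}$$

The three uses of the induction hypothesis are justified because $4\omega_*$, $\omega_0+4\omega_*+\Delta$ and $(1+\chi)(\omega_1+4\omega_*+\Delta)$ are each bounded by the left side of Eq. (4.4), and hence by $2n$.

The initial call therefore ends with $\omega(V)\le2n\le2^L$, so no weight is doubled more than $L$ times. An index passes to three calls if it lies in the wall, and to one call otherwise. It thus reaches at most $2L+1$ calls that end in step 1. Every other call makes at least two calls on nonempty sets, which gives the last statement. ■

The next lemma shows that the probabilities of long jumps no longer accumulate.

**Lemma 4.4** *Let $G$ be returned by $\mathrm{Split}(C,E,j)$, and let $x,y$ be joined in $G$ by a walk of length at most $\ell$.*

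(a) *If $\ell=B^i$ with $0\le i<j$, then $t_E^{R_i}(x,y)<\eta$.*

(b) *If $\ell=B^i$ with $0\le i\le j$, then $d_E^{R_i}(x,y)\le(i+1)\kappa$.*

(c) *For the initial call and any $1\le\ell\le n$, $\ \mathbb P(|\sigma_x-\sigma_y|<2\ell R_0)\ge1/2$.*

***Proof.*** We first show that (a) implies (b) for any one call. The case $i=0$ of (b) is Lemma 4.2(c). Suppose that (a) and (b) hold for some $i<j$. For an integer $q\le B$, a walk of length at most $qB^i$ divides into $q$ walks of length at most $B^i$. By Lemma 4.2(a) and (b), its ends satisfy

$$d_E^{qR_i}(x,y)\le(i+1)\kappa+q\eta\le(i+2)\kappa . \tag{4.5}$$

Taking $q=B$ gives (b) for $i+1$.

We now prove (a), and with it (b), by induction on $|C|$. There is nothing to prove if the call ends in step 1 or if $i>i_*$. Let $i\le i_*$. If $\psi\le\zeta$ along the whole walk, then it is a walk in $G_0$. If $\psi\ge-\zeta$ along the whole walk, then it is a walk in $G_1$. In both cases the induction hypothesis applies.

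In the remaining case, the walk visits both $\{\psi>\zeta\}$ and $\{\psi<-\zeta\}$. Take a shortest part of it that joins these sets, and remove its two ends. By Eq. (4.3), what remains is a walk in $\{|\psi|\le\zeta\}$ whose ends $x',y'$ satisfy

$$d(x',y')\ge|\psi(x')-\psi(y')|\ge2\zeta-2\kappa>\zeta .$$

It is a walk in $G_W$ of length at most $B^{i_*}$. Statement (b) for the call on $W$ gives $d(x',y')\le(i_*+1)\kappa\le\zeta$, which is a contradiction.

For (c), choose $i<k$ with $B^i\le\ell\le B^{i+1}$, and let $q=\lceil\ell/B^i\rceil$. Then $qR_i\le2\ell R_0$, and Eq. (4.5) gives $t_{E_0}^{qR_i}(x,y)\le\zeta\le1/2$. ■

## 4.3 Convex relaxation

We now choose the local distribution in terms of $\boldsymbol A$. Let $\tau$ be rational with $\varepsilon\|\boldsymbol A\|\le\tau\le2\varepsilon\|\boldsymbol A\|$, and let $b\ge1$ be a trial bandwidth.

For a real matrix $\boldsymbol M$, let $\gamma_2(\boldsymbol M)$ be the least $\gamma$ such that $M_{xy}=\langle u_x,v_y\rangle$ for real vectors with $|u_x|^2,|v_y|^2\le\gamma$. This is a norm, it is the value of a semidefinite program, and it has the standard properties (see Ref. [20])

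$$\gamma_2(\boldsymbol M\circ\boldsymbol M')\le\gamma_2(\boldsymbol M)\gamma_2(\boldsymbol M'),\qquad \|\boldsymbol M\circ\boldsymbol Y\|_2\le\gamma_2(\boldsymbol M)\|\boldsymbol Y\|_2,\qquad \gamma_2(\boldsymbol M)\le\sqrt n\max|M_{xy}| . \tag{4.6}$$

We need a function $\varphi:\mathbb Z\to[0,1]$ that equals 1 on $[-b,b]$ and vanishes outside $[-s,s]$. For the 1- and $\infty$-norms, take $s=b$ and the indicator of $[-b,b]$. For the 2-norm, take

$$r=\lceil\delta^{-1}\ln(nT/\delta)\rceil=O(BL^9),\qquad w=rTb,\qquad s=2w+b, \tag{4.7}$$

and the de la Vallée Poussin trapezoid

$$\varphi(a)=\frac{\#\big(\mathbb Z\cap[-w,w]\cap[a-w-b,\,a+w+b]\big)}{2w+1}.$$

In this case, $(2w+1)\varphi(\sigma_x-\sigma_y)$ is the inner product of the indicators of two intervals. For any map $\sigma:V\to\mathbb Z$, the matrix $[\varphi(\sigma_x-\sigma_y)]$ therefore has $\gamma_2$-norm at most $\sqrt{1+2b/(2w+1)}\le1+b/(2w)$.

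Let $Z=\{1,\dots,n\}$, and let $\boldsymbol K_E=[\mathbb E_E\,\varphi(\sigma_x-\sigma_y)]$. We impose spreading constraints in the manner of Ref. [21],

$$\sum_{y\in V}\mathbb P(|\sigma_x-\sigma_y|<R)\le2R\qquad(x\in V,\ R=1,2,\dots), \tag{4.8}$$

which are automatic for $R\ge n$. For every atom $E$ of positive probability, we also require

$$\|(\boldsymbol J-\boldsymbol K_E)\circ\boldsymbol A\|\le3\tau,\qquad\text{and, for the 2-norm,}\qquad\gamma_2(\boldsymbol K_E)\le1+\frac b{2w}. \tag{4.9}$$

These constraints are feasible if $b\ge\beta(\varepsilon,\boldsymbol A)$. Indeed, let $\boldsymbol S$ attain the minimum in Eq. (2.1), and put all the mass on an optimal ordering of $\boldsymbol S$. Then $(\boldsymbol J-\boldsymbol K_E)\circ\boldsymbol A=(\boldsymbol J-\boldsymbol K_E)\circ(\boldsymbol A-\boldsymbol S)$. This matrix has norm at most $\tau$ in the 1- and $\infty$-norms, and at most $3\tau$ in the 2-norm by Eq. (4.6).

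The local distributions satisfying Eq. (4.8) form a rational polytope with $n^{O(k)}$ variables and constraints. After multiplication by $\mathbb P(E)$, the inequalities (4.9) are convex in these variables. When they are feasible, the ellipsoid method [22] finds in time $n^{O(k)}$ a point of the polytope that violates each of them by at most $\eta^kn^{-2k}\min\{\tau,1/(2rT)\}$, with $r$ as in Eq. (4.7).

Each event in Algorithm 4.1 has probability at least $\eta^k$ and is a disjoint union of at most $n^{2k}$ atoms. Each such event therefore satisfies

$$\|(\boldsymbol J-\boldsymbol K_E)\circ\boldsymbol A\|\le4\tau,\qquad\text{and, for the 2-norm,}\qquad\gamma_2(\boldsymbol K_E)\le1+\frac bw . \tag{4.10}$$

From the definition of $\Gamma_E$, we also have

$$0\le(K_E)_{xy}<1-\delta\qquad\text{for }(x,y)\notin\Gamma_E. \tag{4.11}$$

## 4.4 Filtering error

Let $G$ be the graph returned by the initial call.

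**Lemma 4.5** *For the 1- and $\infty$-norms, the matrix $\boldsymbol X$ obtained by discarding the elements of $\boldsymbol A$ outside $G$ satisfies $\|\boldsymbol A-\boldsymbol X\|\le4(L+1)\tau/\delta$.*

***Proof.*** By step 5 and induction, every pair outside $G$ lies in $(C\times C)\setminus\Gamma_E$ for the initial call or for a call on a wall. By Lemma 4.3, a given index belongs to at most $L+1$ of these calls. By Eqs. (4.10) and (4.11), each of them contributes at most $4\tau/\delta$ to the absolute sum of its row (for the $\infty$-norm) or column (for the 1-norm). ■

In the 2-norm, discarding elements may destroy cancellations, so the retained elements are rescaled as well. Let $\rho=1+3/T$, and note that $\rho^T\le e^3$.

**Lemma 4.6** *For each event $E$ in Algorithm 4.1, there is a real matrix $\boldsymbol\Phi_E$ that vanishes outside $\Gamma_E$ and satisfies*

$$\gamma_2(\boldsymbol\Phi_E)\le\rho,\qquad\|(\boldsymbol J-\boldsymbol\Phi_E)\circ\boldsymbol A\|_2\le12r\tau .$$

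***Proof.*** Write the elementwise power $\boldsymbol K_E^{\circ r}$ as $\boldsymbol\Phi_E+\boldsymbol\Psi$, where $\boldsymbol\Phi_E$ is its part on $\Gamma_E$. By Eq. (4.11), the elements of $\boldsymbol\Psi$ are at most $(1-\delta)^r\le\delta/(nT)$. For $i\le r$, Eq. (4.10) gives $\gamma_2(\boldsymbol K_E^{\circ i})\le e^{1/T}\le1+2/T$. Hence $\gamma_2(\boldsymbol\Phi_E)\le\rho$.

The identity $\boldsymbol J-\boldsymbol K_E^{\circ r}=\sum_{i<r}\boldsymbol K_E^{\circ i}\circ(\boldsymbol J-\boldsymbol K_E)$ gives $\|(\boldsymbol J-\boldsymbol K_E^{\circ r})\circ\boldsymbol A\|_2\le8r\tau$. Outside $\Gamma_E$, Eqs. (4.10) and (4.11) give $|A_{xy}|\le4\tau/\delta$. Thus $\|\boldsymbol\Psi\circ\boldsymbol A\|_2\le4\tau$, and the second bound follows. ■

These matrices are now joined along the recursion. The bounds are kept separately for each index, so that an index is affected only by the walls containing it.

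**Lemma 4.7** *For the 2-norm, one can compute in polynomial time a matrix $\boldsymbol X$ that vanishes outside $G$ and satisfies $\|\boldsymbol A-\boldsymbol X\|_2=O(rL\tau)$.*

***Proof.*** For a call $\mathrm{Split}(C,E,j)$, let $E_0,\dots,E_a=E$ be the successive events leading to it, and set

$$\boldsymbol Y=\boldsymbol\Phi_{E_0}\circ\dots\circ\boldsymbol\Phi_{E_a}\circ\boldsymbol A .$$

This matrix vanishes outside $\Gamma_E$. Since $a+1\le T$, every event $E'$ of the algorithm satisfies

$$\|(\boldsymbol J-\boldsymbol\Phi_{E'})\circ\boldsymbol Y\|_2\le\tau_1:=12e^3r\tau . \tag{4.12}$$

Given $N:C\to\{0,1,2,\dots\}$, call a real matrix $\boldsymbol M$ on $C\times C$ *$N$-admissible for $\boldsymbol Y$* if

(i) $M_{xy}=\langle u_x,v_y\rangle$ for real vectors with $|u_x|^2,|v_x|^2\le\rho^{N(x)}$;

(ii) for all $f,g\in\mathbb C^C$,

$$\Big|\sum_{x,y\in C}(1-M_{xy})Y_{xy}f_xg_y\Big|\le\frac{\tau_1}2\sum_{x\in C}N(x)\rho^{N(x)}\big(|f_x|^2+|g_x|^2\big).$$

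Admissibility passes to subsets of $C$. Moreover, if $\boldsymbol M$ is $N$-admissible and $\boldsymbol M'$ is $N'$-admissible, then $\boldsymbol M\circ\boldsymbol M'$ is $(N+N')$-admissible. For (i), take tensor products of the vectors. For (ii), write

$$1-M_{xy}M'_{xy}=(1-M_{xy})+\sum_p(u_x)_p(v_y)_p(1-M'_{xy}),$$

and apply (ii) for $\boldsymbol M'$ to the vectors $(u_x)_pf_x$ and $(v_y)_pg_y$ for each coordinate $p$. The resulting weight is at most $N\rho^N+N'\rho^{N+N'}\le(N+N')\rho^{N+N'}$.

For each call, let $N(x)$ be twice the number of walls that contain $x$ and are created in that call or below it. We construct by induction an $N$-admissible $\boldsymbol M$ with the further property

(iii) $M_{xy}=0$ if $(x,y)\in\Gamma_E$ does not belong to the graph returned by the call.

If the call ends in step 1, take $\boldsymbol M=\boldsymbol J$. Otherwise, let $\boldsymbol M^0,\boldsymbol M^1,\boldsymbol M^W$ and $N_0,N_1,N_W$ belong to the three calls in step 4. The matrix $\boldsymbol M^W$ is admissible for $\boldsymbol\Phi_{E'}\circ\boldsymbol Y$, and on $W\times W$ we have

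$$(\boldsymbol J-\boldsymbol\Phi_{E'}\circ\boldsymbol M^W)\circ\boldsymbol Y=(\boldsymbol J-\boldsymbol\Phi_{E'})\circ\boldsymbol Y+(\boldsymbol J-\boldsymbol M^W)\circ(\boldsymbol\Phi_{E'}\circ\boldsymbol Y).$$

By Eq. (4.12) and Lemma 4.6, $\boldsymbol\Phi_{E'}\circ\boldsymbol M^W$ is thus $(N_W+1)$-admissible for $\boldsymbol Y$. Consequently,

$$\boldsymbol M^2=\boldsymbol M^0\circ\boldsymbol M^1\circ\boldsymbol\Phi_{E'}\circ\boldsymbol M^W$$

is $N_2$-admissible for $\boldsymbol Y$ on $W$, where $N_2=N_0+N_1+N_W+1=N-1$. The superscripts here are labels.

For $t=1,\dots,T$, let $c_t=\zeta+t\kappa$, and define the following subsets of $C$:

$$P_{t0}=\{\psi<-c_t\},\qquad P_{t1}=\{\psi>c_t\},\qquad P_{t2}=\{|\psi|\le c_t\},$$

$$Q_{t0}=\{\psi<-c_t+\kappa\},\qquad Q_{t1}=\{\psi>c_t-\kappa\},\qquad Q_{t2}=\{|\psi|\le c_t+\kappa\}.$$

The sets $P_{t\alpha}$ partition $C$, and $P_{t\alpha}\subset Q_{t\alpha}$. The sets $Q_{t0},Q_{t1},Q_{t2}$ lie in $C_0,C_1,W$, respectively. Set

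$$M_{xy}=\frac1T\sum_{t=1}^T\sum_{\alpha=0}^2\mathbf 1[x\in P_{t\alpha}]\,\mathbf 1[y\in Q_{t\alpha}]\,M^\alpha_{xy}. \tag{4.13}$$

An index $x\notin W$ lies in exactly one $Q_{t\alpha}$ for each $t$, and there $N_\alpha(x)=N(x)$. An index $x\in W$ lies in at most two of them for each $t$. It lies in two only if $\big||\psi(x)|-c_t\big|\le\kappa$, which holds for at most three values of $t$. Its average multiplicity is therefore at most $\rho$, and $N_\alpha(x)\le N(x)-1$. In both cases,

$$\frac1T\sum_{t,\alpha}\mathbf 1[x\in Q_{t\alpha}]\,\rho^{N_\alpha(x)}\le\rho^{N(x)}. \tag{4.14}$$

Taking direct sums of the vectors in Eq. (4.13), scaled by $T^{-1/2}$, now proves (i).

If $Y_{xy}\ne0$ and $x\in P_{t\alpha}$, then $y\in Q_{t\alpha}$ by Eq. (4.3). Hence

$$(1-M_{xy})Y_{xy}=\frac1T\sum_{t,\alpha}\mathbf 1[x\in P_{t\alpha}]\,\mathbf 1[y\in Q_{t\alpha}]\,(1-M^\alpha_{xy})Y_{xy}.$$

Applying (ii) to each term, and then using $N_\alpha\le N$ and Eq. (4.14), proves (ii).

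If $\psi(x)\le\zeta$, every term of Eq. (4.13) contains the factor $M^0_{xy}$. If $\psi(x)\ge-\zeta$, every term contains $M^1_{xy}$. If $|\psi(x)|\le\zeta$, every term contains $(\Phi_{E'})_{xy}M^W_{xy}$. When a pair in $\Gamma_E$ violates one of the conditions in step 5, the corresponding factor is zero. This proves (iii).

For the initial call, let $\boldsymbol X=\boldsymbol M\circ\boldsymbol\Phi_{E_0}\circ\boldsymbol A$. By (iii), it vanishes outside $G$. Lemma 4.3 gives $N\le T$, so Lemma 4.6 and (ii) yield

$$\|\boldsymbol A-\boldsymbol X\|_2\le12r\tau+e^3T\tau_1=O(rL\tau).$$

The construction is explicit and follows the $O(nL)$ calls of the recursion. ■

## 4.5 Proposed algorithm

The last step uses Feige's theorem [7]: *if every ball of radius $\ell\ge1$ in an $n$-vertex graph has at most $D\ell$ vertices, then a randomized polynomial-time algorithm finds, with high probability, an ordering in which all edges have length $O(D\log^4n)$.*

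---

**Algorithm 4.2** Given $\boldsymbol A$, $\varepsilon$ and $k$, this algorithm returns a filtered matrix $\boldsymbol X$ and a permutation matrix $\boldsymbol P$.

---

1: **For** $b=1,2,\dots$, try to solve Eqs. (4.8) and (4.9) to the accuracy stated in Section 4.3. Stop at the first success.

2: Compute $G=\mathrm{Split}(V,E_0,k)$ by Algorithm 4.1.

3: Compute $\boldsymbol X$ by Lemma 4.5 or Lemma 4.7.

4: Compute $\boldsymbol P$ by applying Feige's algorithm to $G$.

---

**Theorem 4.8** *Let $\boldsymbol A\ne\boldsymbol 0$, $\varepsilon>0$ and $1\le k\le\lceil\log_2(2n)\rceil$. Algorithm 4.2 runs in time $n^{O(k)}$ and, with high probability, satisfies Eq. (2.2) with*

$$\Lambda_1=O(n^{1/k}\log^{9}n),\qquad\Lambda_2=O(\log^{8}n)\qquad\text{for the 1- and }\infty\text{-norms},$$

$$\Lambda_1=O(n^{1/k}\log^{10}n),\qquad\Lambda_2=O(n^{1/k}\log^{18}n)\qquad\text{for the 2-norm}.$$

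*In particular, $k=\lceil\log_2n\rceil$ makes both factors polylogarithmic in time $n^{O(\log n)}$.*

***Proof.*** Step 1 stops with $b\le\max\{1,\beta(\varepsilon,\boldsymbol A)\}$. The bounds on $\Lambda_1$ follow from Lemmas 4.5 and 4.7, since $\tau\le2\varepsilon\|\boldsymbol A\|$.

By Lemma 4.4(c), each vertex within distance $\ell$ of $x$ in $G$ contributes at least $1/2$ to the sum in Eq. (4.8) with $R=2\ell R_0$. Every ball of radius $\ell$ therefore has at most $8\ell R_0$ vertices. Feige's theorem gives $l(\boldsymbol P\boldsymbol X\boldsymbol P^{\mathrm T})=O(R_0L^4)=O(sL^8)$. Finally, $s=b$ for the 1- and $\infty$-norms, and $s=O(BL^{10}b)$ for the 2-norm. ■

The theorem assumes nothing about normality or decay. It applies to each matrix of the squaring phase, and also to the exact exponential.

**Corollary 4.9** *Given $\boldsymbol H$ and $0<\varepsilon<1$, the guarantees of Theorem 4.8 can be achieved for $\boldsymbol A=e^{\boldsymbol H}$ in time $n^{O(k)}(1+\|\boldsymbol H\|)^{O(1)}$.*

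***Proof.*** Since $\|e^{\boldsymbol H}\|\ge e^{-\|\boldsymbol H\|}$, a Taylor polynomial of degree $O(1+\|\boldsymbol H\|+\log(1/\varepsilon))$ gives a rational $\bar{\boldsymbol A}$ with $\|\bar{\boldsymbol A}-e^{\boldsymbol H}\|\le\frac\varepsilon2\|e^{\boldsymbol H}\|$. Then $\frac12\|e^{\boldsymbol H}\|\le\|\bar{\boldsymbol A}\|\le\frac32\|e^{\boldsymbol H}\|$, and the triangle inequality gives $\beta(3\varepsilon,\bar{\boldsymbol A})\le\beta(\varepsilon,e^{\boldsymbol H})$. Apply Theorem 4.8 to $\bar{\boldsymbol A}$ and $3\varepsilon$. ■

# 5. Application to min–max cuts

In the Min Max Disagreements problem [10], the edges of a graph have nonnegative integer weights and signs $+$ or $-$. A partition of the vertices disagrees with a positive edge if it separates its ends, and with a negative edge if it does not. The aim is to minimize the largest total weight of disagreeing edges at one vertex.

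Min Max $s$–$t$ Cut, Min Max Multiway Cut and Min Max Multicut are special cases. The first asks for a cut between two terminals that minimizes the largest weight of cut edges at one vertex. The natural linear and semidefinite relaxations have integrality gaps of order $n$ [10].

**Theorem 5.1** (a) *For $1\le k\le\lceil\log_2(2n)\rceil$, Min Max Disagreements on general weighted graphs has a deterministic $O(n^{1/k}\log^9n)$-approximation in time $n^{O(k)}$.*

(b) *Min Max $s$–$t$ Cut is NP-hard to approximate within any constant factor. For some $c>0$, it has no randomized quasi-polynomial $(\log n)^c$-approximation unless every problem in NP has a randomized quasi-polynomial algorithm.*

***Proof.*** (a) In Section 4.1, take $s=1$ and $Z=\{2nR_0\,i:1\le i\le n\}$, and regard $\sigma_x$ as the name of the cluster of $x$. Require that, conditionally on each atom, the expected weight of the disagreeing edges at each vertex be at most $\tau$. After multiplication by the probability of the atom, these constraints are linear. Binary search finds the least feasible integer $\tau$, which is at most the optimum. Run Algorithm 4.1 and output the components of $G$. Lemmas 4.3 and 4.4 apply, since they hold for every local distribution.

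By Lemma 4.4(c) with $\ell=n$, two vertices of the same component satisfy $\mathbb P(\sigma_x=\sigma_y)\ge1/2$. The disagreeing negative edges at a vertex therefore weigh at most $2\tau$. A disagreeing positive edge lies outside $G$. As in Lemma 4.5, such edges weigh at most $(L+1)\tau/\delta$ at each vertex. The ratio is at most $2+(L+1)/\delta=O(BL^9)$.

(b) In the graph of Lemma 3.2, give the path edges weight $h$ and the star edges weight 1. The optimum is at most 1 if the formula is satisfiable, and at least $h$ otherwise. Choose $t$ and $h$ as in the proof of Theorem 3.3. ■

# 6. Conclusions

The $\varepsilon$-bandwidth of Ref. [1] is a minimum over all small perturbations and all orderings, and thresholding can miss it by a factor of about $\sqrt n$. In the 1-, 2- and $\infty$-norms, the proposed filter reduces the loss in both tolerance and bandwidth to an arbitrarily small power of $n$ in polynomial time, and to a power of $\log n$ in quasi-polynomial time. Unless NP has randomized quasi-polynomial algorithms, a power of $\log n$ in the tolerance is necessary, already for exponentials of sparse weighted networks. Under this assumption, the best tolerance factor in quasi-polynomial time is $(\log n)^{\Theta(1)}$, whether the allowed bandwidth factor is $O(\log^{18}n)$ or $n^{0.99}$.

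The filter is a complexity result and is not intended to replace thresholding in practice, since its convex program is large and its exponents have not been optimized. Two questions remain open. The first is whether polylogarithmic factors can be reached in polynomial time. The second concerns the Frobenius norm, which was used in the experiments of Ref. [1]. There the errors of disjoint walls add up, so the argument of Section 4.4 does not apply.
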